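# The Exact Asymptotic Cost of Differential Privacy in Real-Time Estimation of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the smallest mean-square error with which any causal $\epsilon$-differentially private mechanism can publish the state of a stochastic linear system over a long horizon $T$, when one individual can shift every sample by at most $\rho$. For budgets $\epsilon=rT$, any system matrix, and iid noise with finite variance and differential entropy, the limiting error is given by a coding theorem. The worst-case privacy constraint can be replaced by an average-case constraint on the directed information lost under bounded perturbations of the input. The resulting variational formula is accurate to within $c/m$ in rate at block length $m$, with $c$ explicit, and is single-letter for memoryless signals. For stable Gaussian systems and $\sqrt{\log T}\ll\epsilon\ll T$, the largest possible reduction of the total squared error is asymptotic to $(\kappa\epsilon/\rho)\sqrt{\frac12\log(T/\epsilon)}$, where $\kappa$ depends only on the model. Event-triggered sampling attains this value, while periodic and self-triggered sampling with Laplace noise achieve only $O(\epsilon)$.

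**Keywords:** Data privacy, Event-triggered sampling, State estimation, Directed information, Fundamental limits.

## 1. INTRODUCTION

Monitoring systems for roads, buildings or power grids publish signals to which the same people contribute at every period. Under differential privacy (Dwork et al., 2006), a single budget must then cover an entire trajectory. Le Ny and Hirche (2019) proposed to spend this budget only on samples that a public dynamic model fails to predict. Their sampler, based on the sparse vector technique (Dwork et al., 2009; Lyu et al., 2017), loses $\rho(\lambda_\tau+2\lambda_\nu+\lambda_x)$ per released sample. The three terms account for a random threshold, a noisy comparison and the sample itself. They left the study of its performance to later work. Two questions lie behind their proposal: what accuracy can a private real-time mechanism reach at all, and does event triggering reach it?

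Work on private estimation usually optimizes within an architecture, such as additive noise with linear filters (Le Ny and Pappas, 2014) or self-triggered sampling (Fan and Xiong, 2014). Weng and Nekouei (2026) obtain optimality equations for policies whose per-period Rényi privacy losses add up to a given budget. Such accounting omits the savings on which event triggering relies. Lower bounds for arbitrary mechanisms are known for static queries (Hardt and Talwar, 2010) and for continual counting with event-level adjacency (Harrison and Leeman, 2026), but these do not involve a stochastic dynamic model. Differential privacy has been compared with mutual information for static data (Cuff and Yu, 2016; Wang et al., 2016), and Tanaka et al. (2017) justify directed information axiomatically as a separate privacy measure for control. To our knowledge, the exact tradeoff was not known for any model of the form considered here.

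We answer the first question for budgets proportional to the horizon, for stable and unstable systems alike. Theorem 3 shows that the privacy budget plays the role of the rate in a rate-distortion theorem, with a *difference* of two directed informations in place of mutual information. As $\rho\to\infty$, this recovers the directed information criterion (Corollary 9).

We answer both questions for stable Gaussian systems with budgets $\sqrt{\log T}\ll\epsilon\ll T$. In that range, a variant of the event detector of Le Ny and Hirche is asymptotically optimal among all causal mechanisms, including the constant (Theorem 10). Its error reduction exceeds that of periodic or self-triggered Laplace sampling by an unbounded factor (Proposition 14).

Section 2 formulates the problem. Section 3 proves the coding theorem, and Section 4 treats event-triggered sampling.

*Notation.* Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm of a matrix, and $x_{s:t}=(x_s,\dots,x_t)$. The laws $\mathrm{Lap}(\lambda)$ and $\mathrm{Exp}(\lambda)$ have densities $\frac\lambda2e^{-\lambda|z|}$ on $\mathbb R$ and $\lambda e^{-\lambda z}$ on $\mathbb R_+$. Entropy is denoted $H$ and differential entropy $h$. We write $\mathbb E[Z;F]$ for $\mathbb E[Z\mathbf 1_F]$.

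## 2. PROBLEM STATEMENT

The private signal takes values in $\mathbb R^n$ and has the public model

$$X_k=AX_{k-1}+w_k,\qquad X_0=0,\qquad 1\le k\le T.\tag{1}$$

The $w_k$ are iid with mean zero, finite covariance $W$, density $p$ and finite differential entropy $h(w)$. The matrix $A$ is arbitrary until Section 4.

A *channel* $M$ draws at each period an output $y_k$ from a Borel kernel depending on $(x_{1:k},y_{1:k-1})$. Equivalently, the law of $y_{1:k}$ depends on the input only through $x_{1:k}$. This covers every real-time mechanism, including those with hidden random states. When the kernels have densities or mass functions, $M(y|x)$ denotes their product. An estimator computes $\hat X_k$ from $Y_{1:k}$, and its *error* is $\frac1T\sum_k\mathbb E|X_k-\hat X_k|^2$.

### 2.1 Differential Privacy

Fix $\rho>0$ and define on $(\mathbb R^n)^T$ the metric

$$d(x,x')=\Big\lceil \max_k\|x_k-x_k'\|_1/\rho\Big\rceil .$$

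Two sequences are *adjacent* if $d(x,x')\le1$, as in Le Ny and Hirche (2019).

**Definition 1.** A channel $M$ is $\epsilon$-differentially private if $\mathbb P(M(x)\in F)\le e^\epsilon\,\mathbb P(M(x')\in F)$ for all adjacent $x,x'$ and all measurable sets $F$ of transcripts.

Privacy is required for all inputs, however unlikely they are under (1). We use the standard post-processing and composition properties (Dwork and Roth, 2014). By interpolation, the bound in Definition 1 holds with $e^{j\epsilon}$ when $d(x,x')\le j$.

### 2.2 The Optimal Error

Let $D_T(\epsilon)$ be the infimum of the error over all $\epsilon$-differentially private channels and all estimators. Adding Laplace noise to every sample gives

$$D_T(rT)\le 2n\rho^2/r^2.\tag{2}$$

Quantizing the estimates is post-processing and changes a finite error arbitrarily little. Hence we may assume finite output alphabets when proving lower bounds on $D_T$.

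## 3. A CODING THEOREM FOR PRIVATE REAL-TIME RELEASE

### 3.1 Measuring the Cost of a Channel

A *test channel* of length $m$ consists of a random seed $U$ in a Polish space, independent of $X=X_{1:m}$, and a Borel family of channels $K_u$ with a common finite set $\mathcal Y$ of transcripts. Its estimator may use $U$. A test channel need not be differentially private.

For a sequence $X'$ jointly distributed with $(U,X,Y)$, put

$$H(Y\|X')=\sum_{k=1}^mH(Y_k\mid U,Y_{1:k-1},X'_{1:k}),\qquad I(X'\to Y)=H(Y|U)-H(Y\|X').$$

This is the directed information of Massey (1990), conditioned on the seed.

**Definition 2.** The *cost* of a test channel is

$$\Lambda=\sup_{j\in\{1,2,\dots\}}\ \frac1j\ \sup_{X':\ d(X,X')\le j\ \text{a.s.}}\big[I(X\to Y)-I(X'\to Y)\big],\tag{3}$$

where $X'$ may depend arbitrarily, even noncausally, on $(U,X,Y)$. Let $\Phi_m(r)$ be the infimum of the error over test channels of length $m$ with $\Lambda\le mr$.

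Define also

$$\theta=\frac{\mathbb E\|w_1\|_1+\rho}{n},\qquad c=n\log(2e\theta)-h(w).$$

**Theorem 3.** For the model (1) and every $r>0$, the limit $D(r)=\lim_{T\to\infty}D_T(rT)$ exists, and

$$D(r)=\lim_{m\to\infty}\Phi_m(r)=\sup_m\Phi_m(r).$$

More precisely, for every $m>c/r$,

$$\Phi_m(r)\le D(r)\le\Phi_m(r-c/m).\tag{4}$$

If $A=0$, then $D(r)=\Phi_1(r)$.

*Remark 4.* The constant $c$ does not depend on $A$. The bounds (4) are analogous to those of Wyner and Ziv (1971) for source coding with memory. We do not claim that the mechanism attaining $D(r)$ is computationally efficient, or that $\Phi_m$ has a closed form in general.

The proof occupies the rest of this section. If the seed selects one of two test channels, the errors are averaged and the cost is at most the average cost. Thus $\Phi_m$ is convex. It is also finite and nonincreasing, and hence continuous on $(0,\infty)$.

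### 3.2 Bounding the Error from Below

**Proposition 5.** For all $m$ and $r>0$, $\ \Phi_m(r)\le\liminf_T D_T(rT)$.

**Proof.** Let $M$ be $rT$-differentially private, with finite alphabets and error $D'$. Put $N=\lfloor T/m\rfloor$ and discard the periods after $Nm$. For $0\le i<N$ and $1\le l\le m$, let

$$S_i=(X_{1:im},Y_{1:im}),\qquad \tilde X^i_l=X_{im+l}-A^lX_{im},\qquad Y^i_l=Y_{im+l}.$$

The block $\tilde X^i$ has the law of $X_{1:m}$ and, by causality, is independent of $S_i$. Given $S_i$, the outputs $Y^i$ are generated causally from $\tilde X^i$. This defines a test channel with seed $(i,S_i)$, where $i$ is uniform. With the estimates $\hat X_{im+l}-A^lX_{im}$, its error is at most $TD'/(Nm)$.

Consider a perturbation at distance at most $j$ in (3) for this test channel. It is a conditional law for a block $\tilde X'^i$ given $(i,S_i,\tilde X^i,Y^i)$. Draw these $N$ blocks independently given $(X,Y)$, and set $X'_{im+l}=\tilde X'^i_l+A^lX_{im}$. Then $d(X,X')\le j$. Given $S_i$, the sequence $X'_{1:im}$ is independent of $(\tilde X^i,Y^i,\tilde X'^i)$. Therefore, for $k=im+l$,

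$$H(Y_k|Y_{1:k-1},X'_{1:k})\ \ge\ H(Y_k|S_i,Y_{1:k-1},X'_{1:k})\ =\ H(Y^i_l|S_i,Y^i_{1:l-1},\tilde X'^i_{1:l}).$$

Without the primes, all three terms are equal. Summing over $k$ shows that $N$ times the bracket in (3) is at most

$$\sum_{k\le Nm}\big[H(Y_k|Y_{1:k-1},X'_{1:k})-H(Y_k|Y_{1:k-1},X_{1:k})\big]\le\mathbb E\log\frac{M(Y|X)}{M(Y|X')}\le jrT .$$

The first inequality is Gibbs' inequality for each factor of $M(Y|X')$, and the second is privacy. Hence $\Phi_m\big(rT/(Nm)\big)\le TD_T(rT)/(Nm)$. Let $T\to\infty$. $\square$

### 3.3 Enforcing Privacy by Stopping

We first show that a channel of small cost can be imitated, in the sense of average log-likelihood, from any nearby input.

**Lemma 6.** For every test channel, $j\ge1$ and $\eta>0$, there is a family of channels $Q^j_u$ such that

$$\ell_j(u,x,y)=\max_{x':\,d(x,x')\le j}\log\frac{K_u(y|x)}{Q^j_u(y|x')}$$

is integrable and $\mathbb E\,\ell_j(U,X,Y)\le j\Lambda+\eta$.

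**Proof.** Let $\mathcal Q$ be the set of families of channels with $Q_u(y|x')$ continuous in $(u,x')$ and bounded away from zero. It is convex, because causality is a linear constraint. Let $\mathcal P$ be the set of laws of $(U,X,Y,X')$ with the given $(U,X,Y)$ marginal and $d(X,X')\le j$. It is convex, tight and weakly closed, hence weakly compact.

The function $F(\pi,Q)=-\mathbb E_\pi\log Q_U(Y|X')$ is continuous and affine in $\pi$, and convex in $Q$. Under these conditions, the minimax theorem of Fan (1953) gives $\inf_Q\max_\pi F=\max_\pi\inf_QF$.

For fixed $\pi$, we have $\inf_QF=H(Y\|X')$. Indeed, Gibbs' inequality gives one direction. For the other, approximate each conditional law of $Y_k$ given $(U,Y_{1:k-1},X'_{1:k})$ in $L^1(\pi)$ by a continuous one, and mix it with a small multiple of the uniform law.

For fixed $Q$, a measurable choice of maximizer gives

$$\max_\pi F=\mathbb E\max_{x':\,d(X,x')\le j}\big[-\log Q_U(Y|x')\big].$$

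Choose $Q$ within $\eta$ of the infimum and add $\mathbb E\log K_U(Y|X)=-H(Y\|X)$. $\square$

The next result turns such imitations into differential privacy on all inputs. Its first step is a Lipschitz extension of the log-likelihood, an idea used for static mechanisms by Borgs et al. (2018). Their normalization doubles $\epsilon$ and requires the whole input in advance. We instead normalize by a backward recursion and a random stopping time, at an additive cost.

**Proposition 7.** Let $B,B_1,B_2,\dots$ be channels of length $T$ with densities, on output spaces that are products of Euclidean spaces and finite sets. Let $\alpha\ge0$, and let $G$ be a Borel set such that

$$B(y|x)\le e^{j\alpha}B_j(y|x')\quad\text{whenever }(x,y)\in G\text{ and }d(x,x')=j\ge1.\tag{5}$$

Fix an input law and $0<\delta<1$. There is a channel $M$, allowed to announce that it stops, which is $\big(\alpha+\log(2T/\delta^2)\big)$-differentially private and whose joint input-output law satisfies $\mathbb P_M(G)\ge\mathbb P_B(G)-3\delta$.

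**Proof.** By Lusin's theorem, choose a compact set $G_0\subset G$ on which $B$ is continuous, with $\mathbb P_B(G\setminus G_0)\le\delta$. Let $\alpha'=\alpha+\log(1+1/\delta)$. With $\max\emptyset=0$, define

$$V_T(x,y)=\max_{z:\,(z,y)\in G_0}B(y|z)\,e^{-\alpha'd(x,z)},$$

$$V_{k-1}(x_{1:k-1},y_{1:k-1})=\sup_{x_k}\int V_k(x_{1:k},y_{1:k})\,dy_k\quad(2\le k\le T),\qquad V_0=1+\delta,$$

where integrals include sums over finite components.

The function $V_T$ is bounded and upper semicontinuous, vanishes for outputs outside a fixed compact set, and tends to zero uniformly as the input tends to infinity. The recursion preserves these properties, by the reverse Fatou lemma. In particular, every $V_k$ is Borel.

The triangle inequality for $d$ gives, for $k=T$,

$$V_k(x_{1:k},y_{1:k})\le e^{\alpha'}V_k(x'_{1:k},y_{1:k})\quad\text{for adjacent }x,x'.\tag{6}$$

This passes to smaller $k$, since appending the same sample to two adjacent sequences keeps them adjacent.

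Put $c_j=e^{-j(\alpha'-\alpha)}$, so that $\sum_{j\ge1}c_j=\delta$. By (5), for $k=T$,

$$V_k(x_{1:k},y_{1:k})\le B(y_{1:k}|x_{1:k})+\sum_{j\ge1}c_jB_j(y_{1:k}|x_{1:k}).$$

By causality, the integral of the right side over $y_k$ does not depend on $x_k$. The inequality therefore holds for all $k\ge1$, and $\int V_1\,dy_1\le V_0$. Thus $\int V_k\,dy_k\le V_{k-1}$ for every $k$.

Let $a_k=(1-\delta k/T)/(1+\delta)$. At period $k$, the channel $M$ outputs $y_k$ with the subprobability density $a_kV_k/(a_{k-1}V_{k-1})$, read as zero if $V_{k-1}=0$. With the remaining probability, it stops permanently.

Since $a_0V_0=1$, a complete transcript has density $a_TV_T$. A transcript stopped at period $k$ has density $E_k=a_{k-1}V_{k-1}-a_k\int V_k\,dy_k$, which satisfies

$$(a_{k-1}-a_k)V_{k-1}\le E_k\le a_{k-1}V_{k-1}.$$

The coefficients in these two bounds differ by a factor of at most $T/\delta$. By (6), the density of any transcript therefore changes between adjacent inputs by a factor of at most $e^{\alpha'}T/\delta\le 2Te^\alpha/\delta^2$.

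Finally, $V_T\ge B$ on $G_0$ and $a_T\ge1-2\delta$, which gives the bound on $\mathbb P_M(G)$. $\square$

### 3.4 Restarting and Iterating

**Proposition 8.** If $0<r'<r-c/m$, then $\limsup_TD_T(rT)\le\Phi_m(r')$. If $A=0$, this holds for all $0<r'<r$.

**Proof.** Fix $\eta>0$ and a test channel with $\Lambda\le mr'$ and finite error $D'$. Choose $J$ with $Jmr'\ge\log|\mathcal Y|$. For $j<J$, take $Q^j$ from Lemma 6. For $j\ge J$, take $Q^j$ uniform, so that $\ell_j\le jmr'$ everywhere. Suppose first that $T=Nm$.

*Restarting.* Define a channel $B$ using independent seeds $u_0,\dots,u_{N-1}$. At the start of block $i$, it draws a fresh $w_i'\sim p$ and publishes $q_i=x_{im+1}-w_i'$. It then runs $K_{u_i}$ on

$$\tilde x^i_l=x_{im+l}-A^{l-1}q_i,\qquad 1\le l\le m,$$

and the estimator adds $A^{l-1}q_i$ back to the test channel's estimate.

Under (1), $\tilde X_1^i=w_i'$ and $\tilde X^i_l=A\tilde X^i_{l-1}+w_{im+l}$ for $l\ge2$. Hence the triples $(U_i,\tilde X^i,Y^i)$ are exact iid copies of $(U,X,Y)$, whatever the eigenvalues of $A$.

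*Checking (5).* Let $\psi(z)=(2\theta)^{-n}e^{-\|z\|_1/\theta}$ and $\xi=\log(p/\psi)$. The relative entropy $\bar\xi=\mathbb E\,\xi(w_1)$ is finite and nonnegative, and $c=\bar\xi+\rho/\theta$. The channel $B$ and comparison channels $B_j$ are given by

$$B(q,y|x)=\prod_ip(\tilde x^i_1)K_{u_i}(y^i|\tilde x^i),\qquad B_j(q,y|x)=\prod_i\psi(\tilde x^i_1)Q^j_{u_i}(y^i|\tilde x^i).$$

For fixed $q$, the map $x\mapsto\tilde x$ is a translation. Thus $d(x,x')=j$ implies

$$\log\frac{B(q,y|x)}{B_j(q,y|x')}\le\sum_i\big[\xi(\tilde x^i_1)+j\rho/\theta+\ell_j(u_i,\tilde x^i,y^i)\big].$$

Let $G$ be the set on which the following averages over the $N$ blocks are bounded as indicated:

- the average of $\xi$ by $\bar\xi+\eta$;
- the average of $\ell_j$ by $jmr'+2\eta$, for each $j<J$;
- the squared error per period by $D'+\eta$.

Since $\bar\xi+j\rho/\theta\le jc$, condition (5) holds with $\alpha=N(mr'+c+3\eta)$. There are finitely many conditions, so the law of large numbers gives $\mathbb P_B(G)\to1$. For each $N$, fix seed values for which this probability is at least its average over the seeds. Proposition 7 with $\delta=1/T$ now gives a channel $M$ with budget $\alpha+\log(2T^3)$ and $\mathbb P_M(G)\to1$.

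*Controlling the error outside $G$.* Publish in addition $x_k+\zeta_k$, where the $\zeta_k$ have independent $\mathrm{Lap}(\eta/\rho)$ components. This costs $\eta T$. Project the previous estimate, taken to be zero after a stop, onto the Euclidean ball of radius $R$ around $x_k+\zeta_k$.

If $|\zeta_k|\le R$, the ball contains $x_k$. The projection then does not increase the distance to $x_k$, and leaves it at most $2R$. Otherwise that distance is at most $2|\zeta_k|$. The error is therefore at most

$$D'+\eta+4R^2\big(1-\mathbb P_M(G)\big)+4\,\mathbb E\big[|\zeta_1|^2;|\zeta_1|>R\big].$$

The total budget is at most $(r'+c/m+4\eta)T+O(\log T)$. Other horizons are handled by rounding $T$ up to a multiple of $m$ and truncating, which changes the budget and the error bound by factors $1+o(1)$. For small $\eta$, the budget is eventually below $rT$. Let $T\to\infty$, then $R\to\infty$, then $\eta\to0$.

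If $A=0$, the blocks are already iid. We omit $q_i$ and the factors $p$ and $\psi$, and the argument holds with $c$ replaced by $0$. $\square$

**Proof of Theorem 3.** The function $\Phi=\sup_m\Phi_m$ is convex. It is finite on $(0,\infty)$ by Proposition 5 and (2), hence continuous there. Propositions 5 and 8 and the continuity of $\Phi_m$ give

$$\Phi(r)\le\liminf_TD_T(rT)\le\limsup_TD_T(rT)\le\Phi_m(r-c/m)\le\Phi(r-c/m).$$

Letting $m\to\infty$ proves that $D=\Phi$, and (4) follows. Moreover $D(r+c/m)\le\Phi_m(r)\le D(r)$, so $\Phi_m(r)\to D(r)$. For $A=0$, apply both propositions with $m=1$. $\square$

Let $\Phi^\infty_m$ be defined like $\Phi_m$, with $I(X\to Y)=I(X;Y|U)$ in place of $\Lambda$. This is the nonanticipative distortion-rate function. Allowing seeds and requiring finite alphabets do not change its value, by data processing and quantization.

**Corollary 9.** For $r>0$, $D(r)$ increases to $\lim_m\Phi_m^\infty(r)\in[0,\infty]$ as $\rho\to\infty$.

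**Proof.** Monotonicity follows from Definition 1. Fix $m$, and let $X'$ be $X$ rounded to the nearest point of $(2\rho/n)\mathbb Z^{nm}$. Then $d(X,X')\le1$ and $I(X'\to Y)\le H(X')$, so

$$I(X\to Y)-H(X')\le\Lambda\le I(X\to Y).$$

The integer vector $nX'/(2\rho)$ has second moment tending to zero, so $H(X')\to0$. Since $\Phi^\infty_m$ is convex and finite, it follows that $\sup_\rho\Phi_m(r)=\Phi_m^\infty(r)$. By Theorem 3, $\sup_\rho D(r)=\sup_m\Phi_m^\infty(r)$. Also $D(r)\le\liminf_m\Phi_m^\infty(r)$ for each $\rho$, so this last supremum is a limit. $\square$

For a scalar Gaussian system, the limit is $W/(e^{2r}-A^2)$ when $e^{2r}>A^2$, and is infinite otherwise (Gorbunov and Pinsker, 1974; Tatikonda et al., 2004). The optimal error is thus bounded uniformly in $\rho$ exactly when the privacy loss per period exceeds $\log|A|$, the threshold of the data-rate theorem.

## 4. OPTIMALITY OF EVENT-TRIGGERED SAMPLING AT SMALL BUDGETS

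Throughout this section, $w_k\sim\mathcal N(0,W)$ with $W\succ0$, and $A$ has spectral radius less than one. Constants $C$ depend only on $A$, $W$ and $\rho$. The *reduction* achieved by a mechanism is

$$\mathcal R=\sum_k\mathbb E\big[|X_k|^2-|X_k-\hat X_k|^2\big].$$

Let $\mathcal R_T(\epsilon)=\sum_k\mathbb E|X_k|^2-TD_T(\epsilon)$ be its optimal value.

Put $P=\sum_{l\ge0}(A^l)^\top A^l$ and $\Sigma=\sum_{l\ge0}A^lW(A^l)^\top$. For a finitely supported filter $v=(v_0,v_1,\dots)$ with $v_l\in\mathbb R^n$ and $v_{-1}=0$, define

$$\mu(v)=\sum_lA^lWv_l,\qquad\sigma(v)^2=\sum_lv_l^\top Wv_l,\qquad S(v)=\sum_{l\ge0}\|v_l-A^\top v_{l-1}\|_\infty,$$

$$\kappa=\sup_{v\ne0}\frac{\mu(v)^\top P\mu(v)}{S(v)\,\sigma(v)}.\tag{7}$$

The identity $v_l=\sum_{i\le l}(A^\top)^{l-i}(v_i-A^\top v_{i-1})$ gives $\sigma\le CS$. Also $|\mu|\le C\sigma$, so $0<\kappa<\infty$.

**Theorem 10.** For a stable Gaussian system, if $T\to\infty$ with $\epsilon/\sqrt{\log T}\to\infty$ and $\epsilon/T\to0$, then

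$$\mathcal R_T(\epsilon)=(1+o(1))\,\frac{\kappa\,\epsilon}{\rho}\sqrt{\tfrac12\log(T/\epsilon)}.\tag{8}$$

This value is attained asymptotically by event-triggered mechanisms that publish only their event times and use a linear recursive estimator of order $n$.

*Remark 11.* The reduction in (8) is $o(T)$, so the theorem describes the leading improvement over prediction from the model alone. Taking $T$ large enough for each $r$ also gives $\operatorname{tr}\Sigma-D(r)\sim(\kappa r/\rho)\sqrt{\frac12\log(1/r)}$ as $r\to0$. Of the three terms in $\rho(\lambda_\tau+2\lambda_\nu+\lambda_x)$, only the middle one survives in the optimal design. Lemma 13 explains why every mechanism pays its factor two.

### 4.1 Designing the Event Detector

Fix a filter $v$ supported on $0\le l<L$ with $\sigma(v)=1$, and write $\mu=\mu(v)$. Constants in this subsection may depend on $v$. For $k\ge L$, let

$$f_k=\sum_{l<L}v_l^\top(x_{k-l}-Ax_{k-l-1}).$$

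This statistic changes by at most $\Delta=\rho S(v)$ between adjacent inputs. Draw a single hidden $\tau\sim\mathrm{Exp}(\lambda_\tau)$ and independent $\nu_k\sim\mathrm{Lap}(t)$. Publish $\gamma_k=1$ if $k\ge L$, fewer than $n_s$ events have occurred so far, and

$$f_k+\nu_k\ge t+\tau .$$

Otherwise publish $\gamma_k=0$. The estimator is $\hat x_k=A\hat x_{k-1}+t\mu\gamma_k$, with $\hat x_0=0$.

**Proof of Theorem 10, achievability.** Privacy follows from the sparse vector argument of Lyu et al. (2017), with the exponential threshold of Le Ny and Hirche (2019). Given a transcript, replace $\tau$ by $\tau+\Delta$, and $\nu_k$ by $\nu_k+2\Delta$ at its event times. Noise values that produce the transcript on one input are mapped to values that produce it on any adjacent input. The mechanism is therefore $\Delta(\lambda_\tau+2n_st)$-differentially private.

Under (1), $f_k$ is standard normal. Let $\gamma_k^\circ=\mathbf 1\{f_k+\nu_k\ge t\}\ge\gamma_k$ and $p_t=\mathbb E\gamma_k^\circ$. The probability $\mathbb P(\gamma_k^\circ=1|f_k)$ is at most $\min(1,e^{t(f_k-t)})$, and equals $\frac12e^{t(f_k-t)}$ when $f_k\le t$. Completing the square gives

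$$\tfrac14e^{-t^2/2}\le p_t\le e^{-t^2/2},\qquad\mathbb E\big[\gamma_k^\circ|f_k-t|\big]\le4p_t.$$

Since $\mu=\operatorname{Cov}(X_k,f_k)$, the vector $X_k-\mu f_k$ is independent of $(f_k,\nu_k)$. Its variance is bounded, so

$$\mathbb E\big[\gamma_k|X_k-t\mu|\big]\le Cp_t.\tag{9}$$

Distinct shifts of $v$ are linearly independent, and shifts by $L$ or more have disjoint supports. All correlations between distinct $f_i,f_k$ are thus at most some $\beta\in[0,1)$. Using $\min(1,z)\le z^{1/(1+\beta)}$, we obtain for $i\ne k$

$$\mathbb E[\gamma_i\gamma_k]\le\mathbb E\exp\Big(\frac{t(f_i+f_k-2t)}{1+\beta}\Big)\le e^{-t^2/(1+\beta)}=o(p_t)\quad(t\to\infty).\tag{10}$$

Fix $\eta\in(0,1)$. For large $T$, choose $t\ge1$, $n_s$ and $\lambda_\tau$ by

$$2\Delta\,t\,Tp_t=(1-\eta)\epsilon,\qquad n_s=\lceil Tp_t\rceil,\qquad\lambda_\tau=\eta\epsilon/(2\Delta).$$

Then $t\sim\sqrt{2\log(T/\epsilon)}$, $t=o(\epsilon)$ and $Tp_t\to\infty$. The budget used is at most $(1-\eta/2)\epsilon+2\Delta t$, which is eventually below $\epsilon$.

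The hazard rate of $\nu_k$ is at most $t$, so

$$\mathbb P(f_k+\nu_k\ge t+\tau)\ge p_t\,\mathbb Ee^{-t\tau}\ge p_t(1-t/\lambda_\tau).$$

The cap removes at most $(\sum_k\gamma^\circ_k-n_s)^+$ events. This has expectation at most $\sqrt{2LTp_t}$, because $\operatorname{Var}\sum_k\gamma_k^\circ\le2LTp_t$. Hence $\sum_k\mathbb E\gamma_k=(1-o(1))Tp_t$.

Let $P_k=\sum_{l=0}^{T-k}(A^l)^\top A^l$. Expand $\mathcal R=\sum_k\mathbb E[2\hat X_k^\top X_k-|\hat X_k|^2]$, using the independence of $\gamma_k$ from future noise. Equations (10) and (9) give

$$\begin{aligned}\mathcal R&=\sum_k\mathbb E\big[\gamma_k(2t\mu^\top P_kX_k-t^2\mu^\top P_k\mu)\big]+o(t^2Tp_t)\\&=t^2\sum_k\mu^\top P_k\mu\ \mathbb E\gamma_k+o(t^2Tp_t).\end{aligned}$$

Since $\sum_k\|P-P_k\|\le C$, it follows that

$$\mathcal R\sim t^2Tp_t\,\mu^\top P\mu=(1-\eta)\,\frac{\epsilon t}{2\rho}\cdot\frac{\mu^\top P\mu}{S(v)}.$$

Letting $\eta\to0$ and $v$ approach the supremum in (7), slowly with $T$, attains (8). $\square$

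### 4.2 Bounding All Mechanisms

Fix an $\epsilon$-differentially private channel $M$ with finite alphabets, and let $\hat X_k=\mathbb E[X_k|Y_{1:k}]$. Its best reduction is $\mathcal R=\sum_k\mathbb E|\hat X_k|^2$.

Let $\varphi$ and $\Gamma$ be the density and covariance of $X\in\mathbb R^{nT}$, and put $g(x)=\Gamma^{-1}x$. With the convention $w_{T+1}=0$, its blocks are

$$g_k(X)=W^{-1}w_k-A^\top W^{-1}w_{k+1}.\tag{11}$$

In each block row of $\Gamma$ or $\Gamma^{-1}$, the norms of the blocks sum to at most $C$. In particular, $\|\Gamma\|\le C$ and $\|\Gamma^{-1}\|\le C$.

The next two lemmas use one change of variables. Suppose that $\Psi$ is a Borel map of $\mathbb R^{nT}$ to itself, and that for each transcript $y$, $F_y$ is a bi-Lipschitz bijection with $F_y(z)$ adjacent to $\Psi(z)$ for all $z$. Then $Z=F_Y^{-1}(X)$ satisfies

$$\mathbb E\log\frac{\varphi(Z)}{\varphi(X)\,|\det \nabla F_Y(Z)|}\le\epsilon .\tag{12}$$

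Indeed, the expectation of the ratio inside the logarithm is at most

$$\sum_y\int M(y|F_y(z))\,\varphi(z)\,dz\le e^\epsilon\int\sum_yM(y|\Psi(z))\,\varphi(z)\,dz=e^\epsilon,$$

and Jensen's inequality applies.

**Lemma 12.** For all $b\ge C$, $\ \sum_k\mathbb E\min(|\hat X_k|^2,\,b|\hat X_k|)\le Cb\epsilon$.

**Proof.** Call the left side $s$, and let $u_k(Y)$ be the projection of $\hat X_k$ onto the ball of radius $b$ about zero. Then $\mathbb E[u^\top X]=s$ and $\mathbb E|u|^2\le s$. Choose $\alpha=\rho/(Cb)$ so that every block of $\alpha\Gamma u$ has 1-norm at most $\rho$. Apply (12) with $\Psi(z)=z$ and $F_y(z)=z+\alpha\Gamma u(y)$. Once $\alpha\|\Gamma\|\le1$, we get

$$\epsilon\ge\alpha\,\mathbb E[u^\top X]-\tfrac12\alpha^2\,\mathbb E[u^\top\Gamma u]\ge\alpha s/2.\qquad\square$$

**Lemma 13.** For any set of periods $\Theta$ determined by $Y$,

$$2\rho\,\mathbb E\sum_{k\in\Theta}\|g_k(X)\|_\infty\le\epsilon+C\,\mathbb E|\Theta|.$$

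**Proof.** Fix a constant $R\ge4\rho\|\Gamma^{-1}\|$ independent of $T$. Let $\omega_k(z)$ be the Euclidean projection of $g_k(z)/R$ onto the unit ball of the 1-norm. It maximizes $g_k(z)^\top\omega-\frac R2|\omega|^2$ over that ball. Comparison with a signed coordinate vector gives

$$g_k(z)^\top\omega_k(z)\ge\|g_k(z)\|_\infty-R/2 .$$

Set

$$\Psi(z)_k=z_k+\rho\,\omega_k(z),\qquad F_y(z)_k=z_k+2\rho\,\omega_k(z)\,\mathbf 1\{k\in\Theta(y)\}.$$

Their difference is $\pm\rho\,\omega_k(z)$ at every period, so they are adjacent. The map $F_y-\mathrm{id}$ is $\frac12$-Lipschitz, and its derivative has rank at most $n|\Theta|$. Hence $F_y$ is a bi-Lipschitz bijection with $|\det\nabla F_y|\le(3/2)^{n|\Theta|}$ almost everywhere.

By convexity of $-\log\varphi$,

$$\log\frac{\varphi(Z)}{\varphi(X)}\ge g(Z)^\top(X-Z)\ge2\rho\sum_{k\in\Theta}\big(\|g_k(Z)\|_\infty-R/2\big).$$

Finally, $\|g_k(X)-g_k(Z)\|_\infty\le C$, because the blocks of $X-Z$ are bounded. Substituting in (12) proves the claim. $\square$

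The factor two arises because the input is moved in one direction on $\Theta$ and in the opposite direction elsewhere. This is how the information carried by idle periods enters a bound for arbitrary mechanisms.

**Proof of Theorem 10, converse.** Set

$$t=\sqrt{2\log(T/\epsilon)},\qquad b=t^{7/8},\qquad L=\lceil t^{1/2}\rceil.$$

We must show that $\mathcal R\le(1+o(1))\kappa\epsilon t/(2\rho)$, uniformly in $M$.

*Extracting events.* Select the first period at which $|\hat X_k|>b$. Then repeatedly select the first such period that is at least $2L$ later than the last selection. Call the resulting set $\mathcal K$. The event $\{k\in\mathcal K\}$ depends only on $Y_{1:k}$, so it is independent of $w_{k+1},w_{k+2},\dots$. By Lemma 12,

$$\bar N:=\mathbb E|\mathcal K|\le C\epsilon/b,$$

and the periods with $|\hat X_k|\le b$ contribute at most $Cb\epsilon$ to $\mathcal R$.

Every other period has the form $k+l$ with $k\in\mathcal K$ and $0\le l<2L$. By Jensen's inequality and independence,

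$$\mathbb E\big[|\hat X_{k+l}|^2;k\in\mathcal K\big]\le\mathbb E\big[|X_{k+l}|^2;k\in\mathcal K\big]\le\mathbb E\big[|A^lX_k|^2+C;k\in\mathcal K\big].$$

Sum over $k$ and $l$, and use $\mathbb E[X_k^\top PX_k]\le C$ for $k\le2L$. This gives

$$\mathcal R\le\sum_{k>2L}\mathbb E\big[X_k^\top PX_k;k\in\mathcal K\big]+C(b\epsilon+L\bar N+L).\tag{13}$$

*Bounding the value of one event.* For $k>2L$, put $a_l=\min\{1,(2-l/L)^+\}$. Consider the random filter with $v_l=a_lW^{-1}w_{k-l}$ for $0\le l<2L$, and $v_l=0$ otherwise. Let

$$\chi_k^2=\sum_{l<2L}w_{k-l}^\top W^{-1}w_{k-l},\qquad e_k=X_k-\mu(v).$$

Then $\sigma(v)\le\chi_k$. By (11), $v_0=g_k(X)+A^\top W^{-1}w_{k+1}$, and for $1\le l\le2L$,

$$v_l-A^\top v_{l-1}=a_l\,g_{k-l}(X)+(a_l-a_{l-1})A^\top W^{-1}w_{k-l+1}.$$

Since $|a_l-a_{l-1}|\le1/L$, the Cauchy–Schwarz inequality gives

$$S(v)\le\sum_{l<2L}\|g_{k-l}(X)\|_\infty+C|w_{k+1}|+C\chi_k/\sqrt L .$$

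Fix $\delta\in(0,1)$, and let $\mathcal E_k=\{\chi_k\le(1+\delta)t,\ |e_k|\le1\}$. On this event, $X_k^\top PX_k\le\mu(v)^\top P\mu(v)+Ct$. Definition (7) then yields

$$X_k^\top PX_k\le(1+\delta)\kappa t\sum_{l<2L}\|g_{k-l}(X)\|_\infty+Ct\big(1+|w_{k+1}|+t/\sqrt L\big).\tag{14}$$

*Discarding the exceptional events.* The variable $\chi_k^2$ is chi-square with $2nL=o(t^2)$ degrees of freedom. A Chernoff bound gives

$$\mathbb P\big(\chi_k>(1+\delta)t\big)\le\exp\big(-(1+\delta)^2t^2/2+o(t^2)\big).$$

The vector $e_k=\sum_{L<l<k}(1-a_l)A^lw_{k-l}$ is centered Gaussian with $\mathbb E|e_k|^2\le Ce^{-L/C}$. Hence $\mathbb P(|e_k|>1)\le e^{-2t^2}$ for large $t$.

Together these give $\mathbb P(\mathcal E_k^c)\le e^{-(1+\delta)t^2/2}$ for large $t$, uniformly in $k$. By Hölder's inequality and the uniform bounds on the moments of $X_k$,

$$\sum_{k>2L}\mathbb E[X_k^\top PX_k;\mathcal E_k^c]\le C_\delta\,Te^{-t^2/2}=C_\delta\,\epsilon .$$

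*Summing.* The windows $\{k-2L+1,\dots,k\}$, for $k\in\mathcal K$ with $k>2L$, are disjoint. Their union $\Theta$ is determined by $Y$, and $\mathbb E|\Theta|\le2L\bar N$. Combine (13), (14) and Lemma 13, using the independence of $w_{k+1}$ from $\{k\in\mathcal K\}$:

$$\mathcal R\le(1+\delta)\frac{\kappa\epsilon t}{2\rho}+Ct\bar N\big(L+t/\sqrt L\big)+Cb\epsilon+CL+C_\delta\,\epsilon .$$

As $\bar N(L+t/\sqrt L)\le C\epsilon t^{-1/8}$, all terms after the first are $o(\epsilon t)$. Since $\delta$ is arbitrary, (8) follows. $\square$

### 4.3 Comparing with Other Sampling Schemes

Consider a mechanism that chooses $\lambda_k\ge0$ from its past outputs, subject to $\rho\sum_k\lambda_k\le\epsilon$. It publishes $x_k$ with independent $\mathrm{Lap}(\lambda_k)$ noise on each component, or nothing if $\lambda_k=0$. Up to post-processing, this class contains the alternatives discussed by Le Ny and Hirche (2019): periodic sampling, perturbation followed by triggering, and the self-triggered scheme of Fan and Xiong (2014).

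**Proposition 14.** For a stable Gaussian system, every such mechanism has $\mathcal R\le C\epsilon$, for any estimator.

**Proof.** Given $Y_{1:k-1}$, the density of $X$ is proportional to $\varphi$ times a log-concave function. Such a density has covariance at most $\Gamma$ (Brascamp and Lieb, 1976). Let $\bar X_k=\mathbb E[X_k|Y_{1:k-1}]$. Comparing the law of $Y_k$ with the Laplace law centered at $\bar X_k$ gives

$$I(X;Y_k|Y_{1:k-1})\le\mathbb E\big[\lambda_k\|X_k-\bar X_k\|_1\big]\le C\,\mathbb E\lambda_k .$$

Hence $I(X;Y)\le C\epsilon$. Any law with mean $z$ has relative entropy at least $\frac12z^\top\Gamma^{-1}z$ with respect to $\mathcal N(0,\Gamma)$. Therefore

$$\mathcal R\le\mathbb E\big|\mathbb E[X|Y]\big|^2\le2\|\Gamma\|\,I(X;Y)\le C\epsilon.\qquad\square$$

In the range of Theorem 10, event triggering thus improves the reduction of all these schemes by a factor of order at least $\sqrt{\log(T/\epsilon)}$.

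As an example, take $n=1$, so that $P=1/(1-A^2)$ and $\Sigma=W/(1-A^2)$. The identity $\mu=\Sigma\sum_lA^l(v_l-Av_{l-1})$ gives $|\mu|\le\Sigma S$, and Cauchy–Schwarz gives $|\mu|\le\sqrt\Sigma\,\sigma$. Both bounds become equalities in the limit along truncations of $v_l=A^l$, so

$$\kappa=\frac{W^{3/2}}{(1-A^2)^{5/2}}.$$

For these filters, normalized so that $\sigma(v)=1$, the statistic $f_k$ approximates $x_k/\sqrt\Sigma$. The optimal detectors therefore approach the simplest trigger, which compares the current sample with a noisy threshold.

## REFERENCES

Borgs, C., Chayes, J., Smith, A., and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4), 366–389.

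Cuff, P. and Yu, L. (2016). Differential privacy as a mutual information constraint. In *ACM Conference on Computer and Communications Security*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 265–284.

Dwork, C., Naor, M., Reingold, O., Rothblum, G.N., and Vadhan, S.P. (2009). On the complexity of differentially private data release: Efficient algorithms and hardness results. In *Symposium on Theory of Computing*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3-4), 211–407.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1), 42–47.

Fan, L. and Xiong, L. (2014). An adaptive approach to real-time aggregate monitoring with differential privacy. *IEEE Transactions on Knowledge and Data Engineering*, 26(9), 2094–2106.

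Gorbunov, A.K. and Pinsker, M.S. (1974). Prognostic epsilon entropy of a Gaussian message and a Gaussian source. *Problems of Information Transmission*, 10(2), 93–109.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. In *Symposium on Theory of Computing*.

Harrison, C. and Leeman, E. (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

Le Ny, J. and Hirche, S. (2019). Differentially private event-triggered sampling. *IFAC PapersOnLine*, 52(20), 303–308.

Le Ny, J. and Pappas, G.J. (2014). Differentially private filtering. *IEEE Transactions on Automatic Control*, 59(2), 341–354.

Lyu, M., Su, D., and Li, N. (2017). Understanding the sparse vector technique for differential privacy. *Proceedings of the VLDB Endowment*, 10(6).

Massey, J.L. (1990). Causality, feedback and directed information. In *International Symposium on Information Theory and its Applications*.

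Tanaka, T., Skoglund, M., Sandberg, H., and Johansson, K.H. (2017). Directed information as privacy measure in cloud-based control. arXiv:1705.02802.

Tatikonda, S., Sahai, A., and Mitter, S. (2004). Stochastic linear control over a communication channel. *IEEE Transactions on Automatic Control*, 49(9), 1549–1561.

Wang, W., Ying, L., and Zhang, J. (2016). On the relation between identifiability, differential privacy, and mutual-information privacy. *IEEE Transactions on Information Theory*, 62(9), 5018–5029.

Weng, C. and Nekouei, E. (2026). Optimal real-time fusion of time-series data under Rényi differential privacy. arXiv:2602.21525.

Wyner, A.D. and Ziv, J. (1971). Bounds on the rate-distortion function for stationary sources with memory. *IEEE Transactions on Information Theory*, 17(5), 508–513.
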